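\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\hK}{\widehat K}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Sharp thresholds for invariant convex properties]{Sharp thresholds for invariant convex properties of random induced states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
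Let $K$ be a convex Borel set of states on $\C^d\otimes\C^d$ that is invariant under local unitaries. Suppose that $s_0$ is the least dimension of the environment for which a random induced state belongs to $K$ with probability at least $1/2$. We prove that, when $d$ and $s_0$ are large, this probability passes from nearly $0$ to nearly $1$ in a window around $s_0$ of relative width $\min\{d,s_0\}^{-c}$, where $c>0$ is an absolute constant. Nothing else is assumed about $K$. In particular, $s_0$ may be smaller than $d^2$, in which case the states are singular. It follows, for example, that Bell nonlocality and steerability have sharp thresholds, although the theorem does not locate them. For convex sets without symmetry we prove a criterion of Friedgut type: in a large environment, the only obstruction to a sharp threshold is a single linear witness. The proofs combine convex duality, metric entropy and hypercontractive inequalities for Wishart matrices.
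\end{abstract}

\maketitle

\section{Introduction}

Which features of a quantum system survive its contact with a large environment? Since the work of Hayden, Leung and Winter \cite{HLW}, a standard way to make this question precise has been to draw a uniformly distributed pure state on $\C^d\otimes\C^d\otimes\C^s$ and to discard the last factor. One then asks whether the resulting \emph{random induced state} is separable, has a local hidden variable model, has small Schmidt number, and so on. Each of these properties is preserved by mixing and by local unitaries. It is therefore described by an invariant convex set $K$.

Aubrun, Szarek and Ye \cite{ASY} discovered that separability sets in abruptly, at a value of $s$ close to $d^3$. They compare the state with a GUE matrix and use concentration of the gauge of $K$. Their method also applies to other convex sets, but the comparison is asymptotically exact only when $s/d^2\to\infty$. Sharpness for $s$ of order $d^2$ is left open in \cite[Section 7.4]{ASY}. For $s<d^2$ there is a more basic difficulty. The state is then singular, so it lies on the boundary of the set of all states. It is never an interior point of $K$, and no approximation of the gauge can show that it belongs to $K$.

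Thresholds have since been studied for many particular sets. These include the sets defined by partial transposition \cite{Aubrun,CNY,LM}, realignment \cite{AN}, the reduction criterion \cite{JLN} and $k$-extendibility \cite{Lancien}, as well as the stabilizer polytope \cite{LL}. These works use either the method of \cite{ASY} or an explicit description of the set that is accessible to random matrix theory. To our knowledge, no general reason was known for the transition to be sharp.

We show that convexity and symmetry are such a reason. \emph{Every convex Borel set that is invariant under local unitaries has a sharp threshold, provided that $d$ and the threshold itself are large.} The relative width of the transition is polynomially small, uniformly in the set. The theorem applies to properties for which no usable description is available, such as Bell locality with arbitrarily many measurements.

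We also identify what can go wrong without symmetry. A half-space whose boundary passes near the maximally mixed state has a coarse threshold, by the central limit theorem. We prove that, for large $s$, half-spaces are the only obstruction. If a convex property remains reasonably likely after conditioning on any half-space that is not too rare, then a slight enlargement of the environment makes it overwhelmingly likely. This statement does not involve the dimension of the system.

The two results parallel the theorems of Friedgut and Kalai \cite{FK} and of Friedgut and Bourgain \cite{Friedgut} on random graphs, with convexity in place of monotonicity. Related results are known for dilations of convex sets in Gaussian space \cite{DNS} and for intersections of randomly rotated convex cones \cite{ALMT}. In our setting a change of $s$ is not a dilation, and the laws for different values of $s<d^2$ are mutually singular.

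Our argument starts from the hyperplane that separates a bad state from $K$. This hyperplane is random, and the main task is to replace it by a fixed one. Several ideas are borrowed from other contexts. The passage from local agreement to a global object follows the pattern of agreement testing \cite{DS}. The comparison of partially resampled copies is familiar from the theory of disorder chaos \cite{Chatterjee}, and conditioning on a few coordinates is the pinning device of \cite{RT}. The hypercontractive inequalities use the martingale method of Neveu \cite{Neveu} and an estimate in the spirit of Klartag and Regev \cite{KR}. The use of majorization is taken from \cite{ASY}.

Section \ref{sec:notation} contains the background, the statements and an outline of the proof. In Section \ref{sec:threshold} the theorems are reduced to one proposition, which is proved in Section \ref{sec:global}. Section \ref{sec:examples} treats examples and multipartite systems. Small environments and some open points are discussed in Section \ref{sec:misc}. The analytic tools are developed in two appendices. We refer to \cite{ABMB} for quantum information and convexity, and to \cite{Janson} for Gaussian analysis.

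\section{Notation, background and the main theorems}\label{sec:notation}

Throughout, $C$ and $c$ stand for positive absolute constants, not necessarily the same at each occurrence. For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_{op}$ is the operator norm. For functions, $\|\cdot\|_p$ is the $L^p$ norm. The traceless part of a square matrix $A$ is denoted by $A^0$. If $J$ is a subspace or a set of coordinates, then $A_J$ is the compression of $A$ to $J$, and
\[ [A]_J=\|(A_J)^0\|. \]
This is the distance from $A_J$ to the scalar matrices, so it is a seminorm which increases with $J$. Integrals over unit spheres are taken with respect to the uniform probability measure.

\subsection{Gaussian analysis}

Let $g_1,g_2,\dots$ be independent standard complex Gaussian vectors in $\C^n$. Let $G_k$ be the matrix with columns $g_1,\dots,g_k$, and let $W_k=G_kG_k^*$. A function $F$ of $G_k$ is \emph{invariant} if $F(G_kU)=F(G_k)$ for every $U\in\mathcal U(k)$.

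We use Nelson's hypercontractive inequality \cite[Chapter 5]{Janson} in two forms. If $X,X'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\varrho$, then
\begin{equation}\label{eq:nelson}
\E f(X)f(X')\le\|f\|_{1+\varrho}^2 .
\end{equation}
If $f_{(j)}$ is the component of $f$ in the Wiener chaos of order $j$, and $1<p\le2\le q$, then
\begin{equation}\label{eq:chaos}
\|f_{(j)}\|_2\le(p-1)^{-j/2}\|f\|_p,\qquad \|f_{(j)}\|_q\le(q-1)^{j/2}\|f_{(j)}\|_2 .
\end{equation}
Here $f$ may take values in a Hilbert space. For Hermitian $N$, the variable $Q_N(g)=\langle g,Ng\rangle-\tr N$ is centered with variance $\|N\|^2$. Diagonalizing $N$ gives
\begin{equation}\label{eq:mgf}
\E\exp Q_N(g)\le\exp\|N\|^2\qquad\text{if }\|N\|_{op}\le1/2 .
\end{equation}

\subsection{The unitary group}

Let $f$ be $1$-Lipschitz on a product of unitary groups, each of size at least $k$, for the $\ell_2$-sum of the Hilbert--Schmidt metrics. Then, under the Haar measure \cite{MM},
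\begin{equation}\label{eq:conc}
\P(f\ge\E f+x)\le\exp(-ckx^2)\qquad(x>0).
\end{equation}

Let $A\ne0$ be a traceless Hermitian $k\times k$ matrix, let $P$ be a projection of rank $0<j<k$, and let $U$ be Haar distributed. The variable $X=\tr(U^*AUP)$ is centered, with variance
\begin{equation}\label{eq:var}
\sigma^2=\frac{j(k-j)}{k(k^2-1)}\,\|A\|^2 .
\end{equation}
Its law is log-concave. Indeed, if $A$ has simple spectrum, then the eigenvalues of the leading principal submatrices of $U^*AU$ are uniformly distributed on a convex polytope \cite{Baryshnikov}, and $X$ is distributed as a linear function of them. The general case follows by approximation. Hence \cite[Section 5]{LV} the density of $X$ is at most $1/\sigma$, and
\begin{equation}\label{eq:logconcave}
\P(X<0)\ge1/e,\qquad \P(|X|>x\sigma)\le e^{1-x}.
\end{equation}

\subsection{Random states}

Let $\cD(\C^n)$ be the set of states on $\C^n$, where $n\ge2$. The law $\mu_s=\mu_{n,s}$ of a random induced state with environment $\C^s$ is the law of $W_s/\tr W_s$ \cite{ZS}. This matrix is independent of $\tr W_s$. For a convex Borel set $K\subset\cD(\C^n)$ we put $\hK=\{\lambda\rho:\lambda>0,\ \rho\in K\}$, so that $\mu_s(K)=\P(W_s\in\hK)$. We define
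\[ s_0(K)=\inf\{s\ge1:\mu_s(K)\ge1/2\}. \]
By the law of large numbers, $s_0(K)$ is finite if $\Id/n$ is an interior point of $K$. This is the case whenever $K$ contains the separable states. A \emph{half-space} is a set $\{\rho:\tr N\rho\le0\}$ with $N$ Hermitian. The choice $N=0$ is allowed.

\subsection{Thresholds for convex properties}

Here is our first main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $K\subset\cD(\C^d\otimes\C^d)$ be a convex Borel set, invariant under conjugation by local unitaries, with $s_0=s_0(K)<\infty$. Let $0<\e\le1/2$.
\begin{itemize}
\item[(i)] If $s\le(1-\e)s_0$, then
\[ \mu_s(K)\le6\exp\big(-\e^C\min\{d,s^c\}\big)\quad\text{and}\quad \mu_s(K)\le C(s^2/s_0)^{1/4}. \]
\item[(ii)] If $s\ge(1+\e)s_0$, then
\[ 1-\mu_s(K)\le6\exp\big(-\e^C\min\{d,s_0^c\}\big). \]
\end{itemize}
\end{theorem}

Take $\e=\min\{d,s_0\}^{-c'}$ with $c'$ small. Use the first bound in (i) for $s\ge s_0^{1/4}$, and the second one otherwise. All the resulting bounds tend to $0$ as $\min\{d,s_0\}\to\infty$. This is the assertion made in the abstract.

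\begin{corollary}\label{cor:examples}
Let $K_d\subset\cD(\C^d\otimes\C^d)$ be the set of Bell-local states, the set of unsteerable states, or the set of states of Schmidt number at most $r_d$, where $1\le r_d\le d-\sqrt d$. As $d\to\infty$, the probability $\mu_s(K_d)$ tends to $0$ uniformly for $s\le(1-d^{-c})s_0(K_d)$, and to $1$ uniformly for $s\ge(1+d^{-c})s_0(K_d)$.
\end{corollary}

The second main result needs no symmetry, and its constants do not depend on $n$.

\begin{theorem}\label{thm:criterion}
There is an absolute constant $C$ with the following property. Let $0<\e\le1/2$, $L\ge1$ and $s\ge(L/\e)^C$. Let $K\subset\cD(\C^n)$ be a convex Borel set such that
\[ \mu_s(K\mid\cH)\ge e^{-L}\quad\text{for every half-space $\cH$ with }\ \mu_s(\cH)\ge\exp(-\e^{-C}L). \]
Then $\mu_{s'}(K)\ge1-e^{-L}$ for every $s'\ge(1+\e)s$.
\end{theorem}

Theorem \ref{thm:main} will be deduced from a statement about an arbitrary compact group $\Gamma\subset\mathcal U(n)$. We measure the size of its orbits by
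\[ \ent(\Gamma)=-\log\sup_N\ \P\big(\tr(N\gamma^*N\gamma)\ge1/2\big), \]
where $\gamma$ is Haar distributed in $\Gamma$ and $N$ ranges over traceless Hermitian matrices with $\|N\|=1$.

\begin{theorem}\label{thm:group}
Let $K\subset\cD(\C^n)$ be a convex Borel set, invariant under conjugation by $\Gamma$. If $0<\e\le1/2$ and $s'\ge(1+\e)s$, then
\[ \mu_s(K)\big(1-\mu_{s'}(K)\big)\le3\exp\big(-\e^C\min\{\ent(\Gamma),s^c\}\big). \]
\end{theorem}

\subsection{Outline of the proof}

Suppose that $K$ is fairly likely with $s$ columns, but still fails fairly often with $u\approx(1+\e)s$ columns. Write $G=G_u$. A multiple of $GG^*$ is the average of the matrices $GPG^*$ over projections $P$ of rank $s$, and each of these is distributed as $W_s$. When $GG^*\notin\hK$, the good projections therefore lie on one side of a hyperplane. Its normal $H$ is a witness which acts \emph{on the environment} and which may depend on $G$ in an arbitrary way.

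A large set of projections leaves room for only a short list of approximate witnesses. So if we resample a small fraction of the columns of $G$, there is a fair chance that $H$ hardly changes on the columns that were kept. Hypercontractivity shows that the same is true when we resample all but a few columns. From this we deduce that, with fair probability, $H$ is close to $(G^*NG)^0$ for one deterministic observable $N$ \emph{on the system}. Reverse hypercontractivity then shows that $K$ almost misses a half-space normal to $N$. A large symmetry group rules out the existence of such a distinguished observable.

\section{Proof that $s_0$ is a threshold}\label{sec:threshold}

Fix a convex Borel set $K\subset\cD(\C^n)$ and integers $1\le s<u$. Write $G=G_u$ and $B=\{W_u\notin\hK\}$. Let $P_s$ be the projection onto the first $s$ coordinates of $\C^u$.

\begin{lemma}\label{lem:witness}
There is a random Hermitian $u\times u$ matrix $H$, jointly distributed with $G$, such that $\tr H=0$, $\|H\|=u$, and the following hold.
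\begin{itemize}
\item[(a)] For every $U\in\mathcal U(u)$, the pair $(GU,U^*HU)$ has the same law as $(G,H)$.
\item[(b)] For each fixed projection $P$ of rank $s$, almost surely on $B$,
\[ GPG^*\in\hK\ \Longrightarrow\ \tr HP\ge0 . \]
\end{itemize}
If $K$ is invariant under $\Gamma$, we may also require that $(\gamma G,H)$ have the same law as $(G,H)$ for every $\gamma\in\Gamma$.
\end{lemma}

\begin{proof}
On $B$, the convex set $\{Q=Q^*:\tr Q=s,\ GQG^*\in\hK\}$ does not contain $(s/u)\Id$. By the separation theorem, the function
\[ A\longmapsto\int\one_{\hK}(GPG^*)\,(\tr AP)_-\,dP \]
vanishes somewhere on the sphere $\{A=A^*:\tr A=0,\ \|A\|=u\}$. Here $dP$ is the Haar measure on projections of rank $s$. The function is continuous in $A$ and Borel in $G$, so it has a measurable minimizer $H_0(G)$ on that sphere. Set $H=V^*H_0(GV^*)V$, where $V$ is an independent Haar unitary. Since $GV^*$ is independent of $V$, both (a) and (b) follow. In the invariant case, replace $GV^*$ by $\gamma GV^*$ with an independent Haar element $\gamma\in\Gamma$.
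\end{proof}

We write $h_i=H_{ii}$. An event is \emph{invariant} if the substitutions in (a) leave it unchanged. Conditionally on such an event, for instance on $B$, property (a) still holds. Moreover, its conditional probability given $G$ has a version that is an invariant function.

\begin{proposition}\label{prop:monotone}
For every convex Borel set $K$ and all $s<u$,
\[ 1-\mu_u(K)\le e\,\big(1-\mu_s(K)\big). \]
\end{proposition}

\begin{proof}
By (b) and \eqref{eq:logconcave}, $\P(W_s\notin\hK)\ge\P(B,\ \tr HP_s<0)\ge\P(B)/e$.
\end{proof}

For the rest of this section and the next one, we assume that
\begin{equation}\label{eq:standing}
0<\e\le1/2,\qquad L\ge1,\qquad s\ge(L/\e)^{C_*},\qquad u=\lceil(1+\e)s\rceil .
\end{equation}
Each small parameter below will be at least $\e^C$, and each lower bound for a probability will be at least $\exp(-\e^{-C}L)$, with constants $C$ that do not depend on $C_*$. The absolute constant $C_*$ is chosen last. We take it so large that the finitely many numbers $\e^{-C}L$ which occur are at most $u^{1/100}$, and that the size conditions in the appendices hold. An event is \emph{negligible} if its probability is at most $\exp(-u^{1/50})$. Removing a few negligible events changes each of our lower bounds by a factor as close to $1$ as we wish.

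For a deterministic Hermitian matrix $N$ on $\C^n$, consider the invariant event
\[ E(N,\xi)=B\cap\big\{\|H-(G^*NG)^0\|\le\xi u\big\}. \]
The next proposition is the heart of the paper. It is proved in Section \ref{sec:global}.

\begin{proposition}\label{prop:global}
For every constant $C_1\ge1$ there is a constant $C_2\ge1$ such that the following holds under \eqref{eq:standing}, with $C_*$ large enough. If $\mu_s(K)\ge e^{-L}$ and $\P(B)\ge e^{-L-1}$, then there is a Hermitian matrix $N$ with
\[ \P\big(E(N,\e^{C_1})\big)\ge\exp(-\e^{-C_2}L). \]
\end{proposition}

We first explain how such an $N$ produces a half-space that $K$ almost avoids.

\begin{lemma}\label{lem:halfspace}
There are absolute constants $C_1,C_3\ge1$ with the following property. Let $p\le1/e$ be at least $\exp(-\e^{-C}L)$, where $C$ is any constant fixed before $C_*$. If $\P(E(N,5\e^{C_1}))\ge p$, then there is a real number $z$ such that
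\[ \P(\tr NW_s\le z)\ge p^{C_3},\qquad \P(W_s\in\hK,\ \tr NW_s\le z)<p^{C_3+2}. \]
\end{lemma}

\begin{proof}
Put $\xi=5\e^{C_1}$; we may assume that $\xi\le1/4$. Since $\|H\|=u$, Lemma \ref{lem:norm} shows that $1/2\le\|N\|\le2$. Let $S_k=\sum_{i\le k}Q_N(g_i)$ and $T^2=32\log(1/p)$. By \eqref{eq:mgf}, we have $\P(S_u<-T\sqrt u)\le e^{-T^2/16}=p^2$. Thus the invariant event
\[ B_0=E(N,\xi)\cap\{S_u\ge-T\sqrt u\} \]
has probability at least $p-p^2\ge p^2$.

Choose $z$ so that $\{\tr NW_s\le z\}=\{S_s\le-2T\sqrt u\}$. Split $S_s$ into $\lceil T^2\rceil$ blocks of nearly equal length. The summands have variance at least $1/4$ and bounded third moments. By the Berry--Esseen theorem, each block is at most $-2\sqrt u/T$ with probability at least $c$. The blocks are independent, so the first inequality holds with an absolute constant $C_3$.

Let $A=\{W_s\in\hK,\ S_s\le-2T\sqrt u\}$ and $\Delta=H-(G^*NG)^0$. Almost surely on $A\cap B_0$,
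\[ \tr\Delta P_s=\tr HP_s-S_s+\frac su\,S_u\ge T\sqrt u . \]
Conditionally on $B_0$, the matrix $\Delta$ is traceless, has norm at most $\xi u$, and has a unitarily invariant law. Hence \eqref{eq:conc} gives
\[ \P(A\cap B_0)\le\exp(-cT^2/\xi^2)\le p^{c/\xi^2}. \]
If $\P(A)\ge p^{C_3+2}$, then Proposition \ref{prop:reverse}, applied to $F=\P(B_0\mid G)$, gives
\[ \P(A\cap B_0)\ge p^{(C_3+2)\e^{-C_0}}, \]
where $C_0$ is the absolute constant in that proposition. These two bounds are incompatible if the absolute constant $C_1$ is large enough.
\end{proof}

From now on $C_1$ and $C_3$ are as in Lemma \ref{lem:halfspace}, and $C_2$ is the corresponding constant in Proposition \ref{prop:global}. We put $\xi=\e^{C_1}$ and $p=\exp(-\e^{-C_2}L)\le e^{-L}$.

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
The hypothesis, applied to the trivial half-space, gives $\mu_s(K)\ge e^{-L}$. If the conclusion fails, then $\P(B)\ge e^{-L-1}$ by Proposition \ref{prop:monotone}. Take $N$ from Proposition \ref{prop:global} and $z$ from Lemma \ref{lem:halfspace}. If the constant in the theorem is large enough, its hypothesis implies that
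\[ \mu_s(K\cap\cH)\ge e^{-L}\big(\mu_s(\cH)-p^{C_3+1}\big) \]
for every half-space $\cH$. Given $\tr W_s$, the condition $\tr NW_s\le z$ defines a half-space for the state $W_s/\tr W_s$, which is independent of $\tr W_s$. Averaging, we obtain
\[ \P(W_s\in\hK,\ \tr NW_s\le z)\ge e^{-L}(p^{C_3}-p^{C_3+1})\ge p^{C_3+2}. \]
This contradicts Lemma \ref{lem:halfspace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:group}]
Let $L=\e^{C_2+2}\min\{\ent(\Gamma),s^{1/C_*}\}$. If $L<1$ there is nothing to prove. Otherwise \eqref{eq:standing} holds and $e^{-\ent(\Gamma)}\le p^4$. Suppose that both factors in the theorem exceed $e^{-L}$. As above, there is an $N$ with $\P(E(N,\xi))\ge p$.

We use the $\Gamma$-invariant version of $H$, so that $\P(E(\gamma^*N\gamma,\xi))\ge p$ for every $\gamma\in\Gamma$. Let $\gamma_1,\gamma_2$ be independent Haar elements. By the Cauchy--Schwarz inequality, the two corresponding events occur together with probability at least $p^2$. By the triangle inequality and Lemma \ref{lem:norm},
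\[ \P\big(\|\gamma_1^*N\gamma_1-\gamma_2^*N\gamma_2\|\le3\xi\big)\ge p^2/2>e^{-\ent(\Gamma)}. \]
Unit vectors at distance at most $1$ have scalar product at least $1/2$. The definition of $\ent(\Gamma)$ therefore forces $\|N^0\|<3\xi$.

Let $N'=N-N^0$, a scalar matrix. Lemma \ref{lem:norm}, applied to $N^0$, gives $\P(E(N',5\xi))\ge p^2$. Apply Lemma \ref{lem:halfspace} to $N'$, with $p^2$ in place of $p$. Since the event $\{W_s\in\hK\}$ is independent of $\tr N'W_s$, its two conclusions give $\mu_s(K)<p^4$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Gamma$ be the group of local unitaries $\gamma=U\otimes V$. If $N$ is traceless and $\|N\|=1$, then $\tr(N\gamma^*N\gamma)$ has mean zero and is $2$-Lipschitz in each of $U$ and $V$. By \eqref{eq:conc}, $\ent(\Gamma)\ge cd$.

For (ii), apply Theorem \ref{thm:group} to the pair $(s_0,s)$. The first bound in (i) is trivial if $\e s<2$. Otherwise $s_0-1\ge(1+\e/2)s$, and we apply Theorem \ref{thm:group} to the pair $(s,s_0-1)$. In both cases constant factors in the exponent are absorbed in $\e^C$. The second bound in (i) follows from Proposition \ref{prop:small} below with $u=s_0-1$; it is trivial if $s_0\le2s$.
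\end{proof}

\section{From a random witness to a fixed observable}\label{sec:global}

This section contains the proof of Proposition \ref{prop:global}. We begin by showing that a large set of projections has few witnesses.

\begin{lemma}\label{lem:list}
Let $t/2\le s<t$ and $T\ge1$. Let $\cE$ be a set of rank $s$ projections on $\C^t$, of Haar measure at least $e^{-T^2}$. Let $\Theta$ be the set of traceless Hermitian matrices $A$ with $\|A\|\le1$ such that $\tr AP\ge-T/\sqrt t$ for almost every $P\in\cE$. Then, for every $\delta>0$, the set $\Theta$ can be partitioned into at most
\[ \exp\Big(\frac{CT^2t^2}{\delta^2(t-s)^2}\Big) \]
Borel sets of diameter at most $\delta$.
\end{lemma}

\begin{proof}
Let $m=t-s$ and $\varphi(X)=\sup_{A\in\Theta}\tr AX$. This function is convex, positively homogeneous and $1$-Lipschitz, and it does not change when a scalar matrix is added to $X$. Using a countable dense subset of $\Theta$, we see that $\varphi(\Id-P)\le T/\sqrt t$ for almost every $P\in\cE$. By \eqref{eq:conc}, the mean of $\varphi$ over projections of rank $m$ is at most $CT/\sqrt t$.

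If $X$ is traceless Hermitian and $\|X\|_{op}\le m/t$, then $X+(m/t)\Id$ has trace $m$ and spectrum in $[0,1]$. It is thus a convex combination of projections of rank $m$. By convexity and homogeneity,
\[ \int\varphi(U^*XU)\,dU\le\frac{CT\sqrt t}{m}\,\|X\|_{op} \]
for every traceless Hermitian $X$. Now let $X$ be a standard Gaussian vector in the space of such matrices. Its law is unitarily invariant and $\E\|X\|_{op}\le C\sqrt t$, so $\E\varphi(X)\le CTt/m$. By Sudakov's inequality \cite[Chapter 6]{ABMB}, $\Theta$ is covered by at most $\exp(C(\E\varphi(X))^2/\delta^2)$ balls of radius $\delta/2$.
\end{proof}

Assume now the hypotheses of Proposition \ref{prop:global}. Put $t=\lfloor(s+u)/2\rfloor$, so that $t-s$ and $u-t$ are at least $\e u/4$, and $u\le3t/2$. Let $H_t$ be the upper left $t\times t$ block of $H$. Let $\eta$ be a large power of $\e$, to be fixed in Step 5.

Under the measure $\P^{(k)}$, the pairs $(G,H)$ and $(G',H')$ will be two copies which share their first $k$ columns and are conditionally independent given these columns. A prime always refers to the second copy. By Lemma \ref{lem:witness}(a), this measure is preserved when the same unitary acts on the first $k$ coordinates of both copies.

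\subsection*{Step 1: copies sharing $t$ columns often have close witnesses}

Let $\cE(G_t)$ be the set of rank $s$ projections $P$ on $\C^t$ with $G_tPG_t^*\in\hK$. Its expected Haar measure is $\mu_s(K)\ge e^{-L}$. So, with probability at least $e^{-L-1}$, its measure is at least $e^{-L-1}$. By Proposition \ref{prop:reverse}, this event meets $B$ with probability at least $2\alpha$, where $\alpha=\exp(-\e^{-C}L)$.

By \eqref{eq:conc}, we have $|\tr H_t|\le T\sqrt u$ outside an event of probability $\alpha$, where $T^2=C\log(1/\alpha)\ge L+1$. Let $B_1$ be the event that $B$ and both of these conditions hold. Then $\P(B_1)\ge\alpha$. By Lemma \ref{lem:witness}(b) and Fubini's theorem, almost surely on $B_1$,
\[ \tr\big(H_t^0P\big)=\tr(H_tP)-\frac st\tr H_t\ge-T\sqrt u\qquad\text{for almost every }P\in\cE(G_t). \]
Thus $H_t^0/u$ belongs to the set $\Theta$ of Lemma \ref{lem:list}, which depends only on $G_t$. Partition this set with $\delta=\eta^2$. Apply the Cauchy--Schwarz inequality, first over the parts and then over $G_t$. We find that, with $\P^{(t)}$-probability at least
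\[ p_1=\alpha^2\exp\big(-CT^2\e^{-2}\eta^{-4}\big), \]
both copies lie in $B_1$ and $\|(H_t-H_t')^0\|\le\eta^2u$. In that case \eqref{eq:var} gives
\[ \int|\langle a,(H_t-H_t')a\rangle|\,da\le\frac{\eta^2u+2T\sqrt u}{t}\le2\eta^2 . \]
Let $E_0$ be the event that $B$ and $B'$ occur and that this integral is at most $2\eta^2$. It is preserved by the action of $\mathcal U(t)$. Therefore
\begin{equation}\label{eq:close}
\P^{(t)}(E_0)\ge p_1,\qquad \E^{(t)}\big[\,|h_i-h_i'|\ \big|\ E_0\big]\le2\eta^2\quad(i\le t).
\end{equation}

\subsection*{Step 2: it is enough to share a few columns}

Let $r=\lceil\eta^{-1}\log(2/p_1)\rceil$, so that $r\le\e^{-C}L$. Let $\omega=(\omega_1,\dots,\omega_r)$ be uniform on $[0,1]^r$, independent of everything else and common to both copies. Define the labels $\tau_i=\lfloor h_i/\eta+\omega_i\rfloor$. For $0\le j\le r\le k$, put
\[ Z(j,k)=\P^{(k)}\big(B\cap B',\ \tau_i=\tau_i'\text{ for all }i\le j\big). \]

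Given the two copies, the labels with index $i$ agree with probability $b_i=(1-|h_i-h_i'|/\eta)_+$, independently for different $i$. We define $b_i$ by this formula for all $i\le t$. Given $E_0$, the variables $b_1,\dots,b_t$ are exchangeable, and their mean is at least $1-2\eta$ by \eqref{eq:close}. Let $\bar b$ be their average. When $r$ of them are drawn without replacement, each draw has conditional mean at least $(\bar b-r/t)_+$. By Jensen's inequality,
\[ Z(r,t)\ge p_1(1-2\eta-r/t)^r\ge p_1e^{-4\eta r}\ge2e^{-5\eta r}. \]

Now fix $G_r$ and $\omega$. For $y\in\mathbf Z^r$, the function
\[ F_y=\P\big(B,\ (\tau_1,\dots,\tau_r)=y\ \big|\ G,\omega\big) \]
is an invariant function of the last $u-r$ columns, and $\sum_yF_y\le1$. Also
\[ Z(r,k)=\E\sum_y\E[F_y\mid G_k,\omega]^2 . \]
Apply Proposition \ref{prop:forward} to these $u-r$ columns, and average over $G_r$ and $\omega$ using concavity. This gives $Z(r,t)\le Z(r,r)^{\e/40}+e^{-\e u/8}$. Consequently
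\begin{equation}\label{eq:core}
Z(r,r)\ge p_2:=e^{-\zeta r},\qquad\text{where }\zeta=200\eta/\e .
\end{equation}

\subsection*{Step 3: a diagonal entry can be predicted from its column}

We have $1\ge Z(0,r)\ge\dots\ge Z(r,r)$. By \eqref{eq:core}, there is an index $1\le j\le r$ with
\[ Z(j,r)\ge e^{-\zeta}Z,\qquad\text{where }Z=Z(j-1,r)\ge p_2 . \]
Let $x$ be the matrix formed by the columns $g_i$ with $i\le r$ and $i\ne j$. Let $J$ be the set of the remaining $v=u-r+1$ indices, so that $j\in J$. We write $G_J$ for the matrix of the columns indexed by $J$.

For $y\in\mathbf Z^{j-1}$, the \emph{cell} $y$ is the event $B\cap\{(\tau_1,\dots,\tau_{j-1})=y\}$. It is unchanged by unitaries acting on $\C^J$. Given $x$ and $\omega$, let $q_y$ be its probability, and let $q_y(g)$ be its probability when we also condition on $g_j=g$. Under the latter conditioning, let $q_y^*(g)$ be the largest probability that the cell occurs together with a prescribed value of $\tau_j$. Put
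\[ w_y=\E_g\,q_y(g)^2,\qquad e_y=\E_g\,q_y(g)\big(q_y(g)-q^*_y(g)\big). \]
Then $\E\sum_yw_y=Z$ and $\E\sum_ye_y\le Z-Z(j,r)\le\zeta Z$.

Let $\kappa=(p_2/8)^{20}$. Call a cell \emph{good} if $e_y\le2\zeta w_y$ and $q_y\ge\kappa$. The cells violating the first condition contribute at most $Z/2$ to $\E\sum_yw_y$. For those violating the second, $\sum q_y^2\le\kappa$. By Proposition \ref{prop:forward}, with one column kept out of $v$, they contribute at most $\kappa^{1/20}+e^{-(v-1)/2}\le Z/4$. So the good cells contribute at least $p_2/4$.

For a good cell, Lemma \ref{lem:column} gives $w_y\le2q_y^2$ and shows that $\{q_y(g)<q_y/2\}$ is negligible. Hence
\[ \E_g\big(q_y(g)-q_y^*(g)\big)\le\frac{2e_y}{q_y}+\P\big(q_y(g)<q_y/2\big)\le9\zeta q_y . \]
In other words, given a good cell, one can guess $\tau_j$ from $g_j$ with error probability at most $9\zeta$. Since $\sum_yq_y\le1$, we also have
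\[ \E\max_{y\text{ good}}q_y\ \ge\ \E\sum_{y\text{ good}}q_y^2\ \ge\ p_2/8, \]
where an empty maximum is $0$.

Fix $\omega$ so that the average of this maximum over $x$ is at least $p_2/8$. For each $x$, select a most likely good cell if there is one, breaking ties in a fixed order. Let $E$ be the event that the selected cell occurs and that $|\tr H_J|\le v$. The latter condition fails only on a negligible event, by \eqref{eq:logconcave} and the identity $\tr H_J=-\sum_{i\notin J}h_i$. A label determines $h_j$ to within $\eta$. We have thus obtained a measurable family of functions $\phi_x:\C^n\to\mathbf R$, taken to be zero when there is no good cell, such that
\begin{equation}\label{eq:predict}
\P(E)\ge p_2/10,\qquad \P\big(|h_j-\phi_x(g_j)|>\eta\ \big|\ E\big)\le10\zeta .
\end{equation}
The event $E$ is contained in $B$ and is unchanged by unitaries acting on $\C^J$.

\subsection*{Step 4: the predictor is a quadratic form}

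Given $E$, the law of $H_J$ is unitarily invariant. So \eqref{eq:var} and \eqref{eq:logconcave} give $\E[h_j^4\mid E]\le C$. Truncate $\phi_x$ at the levels $\pm\zeta^{-1/4}$. The same truncation changes $h_j$ by at most $C\sqrt\zeta$ in conditional mean square. By \eqref{eq:predict}, the two truncated variables differ by at most $\eta^2+40\sqrt\zeta$ in conditional mean square. Using the invariance once more, we get
\begin{equation}\label{eq:L2}
\E\Big[\int\big(\langle a,H_Ja\rangle-\phi_x(G_Ja)\big)^2da\ \Big|\ E\Big]=\E\big[(h_j-\phi_x(g_j))^2\mid E\big]\le C\sqrt\zeta .
\end{equation}

Decompose $\phi_x=\E_g\phi_x+Q_{N_x}+\chi_x$ in Gaussian $L^2$, with $\chi_x$ orthogonal to the constants and to all Hermitian forms. Both $\|N_x\|$ and $\|\chi_x\|_2$ are at most $\zeta^{-1/4}$. Apply the operator $\cT$ of Appendix \ref{app:forms} to the function $a\mapsto\langle a,H_Ja\rangle-\phi_x(G_Ja)$. The result is
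\[ (H_J-G_J^*N_xG_J)^0-\cT\big(\chi_x(G_J\,\cdot)\big). \]
By \eqref{eq:L2} and Markov's inequality, its norm is at most $C\zeta^{1/4}u$ on at least half of $E$. Since $G_J$ is independent of $x$, Lemma \ref{lem:projection} shows that the second term has norm at most $\zeta^{-1/4}v^{19/20}\le\zeta^{1/4}u$ outside a negligible event. With $\xi_0=C\zeta^{1/4}$ and $p_3=p_2/40$, we conclude that
\begin{equation}\label{eq:Nx}
\P\big(B,\ [H-G^*N_xG]_J\le\xi_0u\big)\ge p_3 .
\end{equation}

\subsection*{Step 5: the form can be chosen independently of $x$}

Let $\nu$ be the law of $N_x$. Call a value of $N_x$ \emph{heavy} if the closed ball of radius $7\xi_0$ around it has $\nu$-measure at least $p_3^{49}$, and \emph{light} otherwise. We claim that the event in \eqref{eq:Nx} occurs with $N_x$ heavy with probability at least $p_3/2$.

Suppose not. For an isometry $a:\C^{r-1}\to\C^u$, let $a^\perp$ be the orthogonal complement of its range, and put
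\[ E_a=B\cap\big\{[H-G^*N_{Ga}G]_{a^\perp}\le\xi_0u,\ \ N_{Ga}\text{ is light}\big\}. \]
By Lemma \ref{lem:witness}(a), we have $\P(E_a)\ge p_3/2$ for every $a$. So, if $a$ and $b$ are independent uniformly distributed isometries, then $E_a\cap E_b$ has probability at least $p_3^2/4$.

The restriction of $G$ to $a^\perp\cap b^\perp$ is independent of $(Ga,Gb)$. By the triangle inequality and Lemma \ref{lem:norm}, we have $\|N_{Ga}-N_{Gb}\|\le3\xi_0$ on $E_a\cap E_b$, outside a negligible event. The event $\|a^*b\|_{op}>1/2$ is also negligible, since each entry of $a^*b$ exceeds $1/(2r)$ in modulus with probability at most $\exp(-(u-1)/(4r^2))$. We can therefore fix $a,b$ with $\|a^*b\|_{op}\le1/2$ such that
\begin{equation}\label{eq:twoframes}
\P\big(N_{Ga}\text{ and }N_{Gb}\text{ are light},\ \|N_{Ga}-N_{Gb}\|\le3\xi_0\big)\ge p_3^2/8 .
\end{equation}

Define $\lambda$ by $\exp(-\lambda\xi_0^2)=p_3$. Let $\Phi(x,x')=\exp(-\lambda\|N_x-N_{x'}\|^2)$ if both values are light, and $\Phi(x,x')=0$ otherwise. By \eqref{eq:twoframes},
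\[ \E\Phi(Ga,Gb)\ge p_3^{11}/8\ge p_3^{14}. \]
For independent Gaussian matrices $x,x'$, the definition of a light value gives $\E\Phi(x,x')\le2p_3^{49}$. We compare these two expectations by hypercontractivity. For Hermitian $M$, let $f_M(x)$ be $\exp(-2\lambda\|N_x-M\|^2)\one_{\{N_x\text{ light}\}}$. With a suitable normalization of the Lebesgue measure $dM$,
\[ \Phi(x,x')=\int f_M(x)f_M(x')\,dM,\qquad \int\|f_M\|_2^2\,dM\le1 . \]
The cross-covariance of $Ga$ and $Gb$ has norm at most $1/2$. By \eqref{eq:nelson} and H\"older's inequality,
\[ \E\Phi(Ga,Gb)\le\int\|f_M\|_{3/2}^2\,dM\le\int\|f_M\|_1^{2/3}\|f_M\|_2^{4/3}\,dM\le(2p_3^{49})^{1/3}\le p_3^{16}. \]
This contradiction proves the claim.

A maximal family of heavy values at mutual distances greater than $14\xi_0$ has at most $p_3^{-49}$ elements. Hence one of them, say $N$, has the following property: with probability at least $p_3^{51}$, the event in \eqref{eq:Nx} occurs and $\|N_x-N\|\le14\xi_0$. Put
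\[ \Delta=H-G^*NG+(\tr N)\Id . \]
By Lemma \ref{lem:norm}, applied to $N_x-N$ and $G_J$, we then have $[\Delta]_J\le17\xi_0u$ outside a negligible event.

It remains to restore the missing rows and columns. The entries of $H$ have exponential tails, by \eqref{eq:logconcave} and polarization. The entries of $G^*NG-(\tr N)\Id$ have exponential tails at the scale $\|N\|\le\zeta^{-1/4}$, by \eqref{eq:chaos}. So, outside a negligible event, all the entries of $\Delta$ are at most $u^{1/5}$ in modulus. Then
\[ \|\Delta^0\|^2\le\|\Delta\|^2\le[\Delta]_J^2+(2r+1)u^{7/5}\le(18\xi_0u)^2 . \]
Since $\Delta^0=H-(G^*NG)^0$, we have shown that $\P(E(N,18\xi_0))\ge p_3^{52}$.

Finally, recall that $\xi_0=C(\eta/\e)^{1/4}$. We choose $\eta$ to be a power of $\e$ so large that $\zeta\le1/100$ and $18\xi_0\le\e^{C_1}$. Each of $p_1,p_2,p_3$ is then at least $\exp(-\e^{-C}L)$, with $C$ depending only on $C_1$. This proves Proposition \ref{prop:global}. \qed

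\section{Examples and the multipartite case}\label{sec:examples}

A state is \emph{Bell-local} if the statistics of every finite family of local measurements admit a local hidden variable model. It is \emph{unsteerable} if the conditional states of the second party admit a local hidden state model for every finite family of measurements of the first party. Separable states are unsteerable, and unsteerable states are Bell-local. A state has \emph{Schmidt number} at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$.

\begin{proof}[Proof of Corollary \ref{cor:examples}]
The three sets are closed, convex and invariant under local unitaries, and they contain the separable states. By Theorem \ref{thm:main} and the comment following it, we only need to check that $s_0$ is at least a constant times a fixed positive power of $d$.

The $d\times d$ matrices of rank at most $r_d$ form a variety of codimension $(d-r_d)^2$. So, for $s\le(d-r_d)^2$, the range of the random state almost surely contains no nonzero vector of Schmidt rank at most $r_d$. Thus $s_0>d$ in the third case.

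For the first two cases we use Hardy's paradox \cite{Hardy} to show that the state is almost surely nonlocal when $15s^3\le d$. View $g_1,\dots,g_s$ as $d\times d$ matrices $T_1,\dots,T_s$. If the parties test the projections $P$ and $\bar Q$, then both succeed with probability proportional to $\sum_i\|PT_iQ\|^2$. Fix a unit vector $x$. We claim that the $s^3+1$ vectors
\[ T_1^*x,\qquad T_k^*T_jT_i^*x\quad(1\le i,j,k\le s) \]
are almost surely linearly independent. Their Gram determinant is a real polynomial in the entries, so one example suffices. Label part of an orthonormal basis by the words of length at most $3$ in $2s$ letters $e_i,f_i$, with $x$ as the empty word. There are at most $15s^3$ such words. Let $R(e)$ prepend the letter $e$ to words of length at most $2$ and annihilate the other basis vectors. For $T_i=R(e_i)+R(f_i)^*$ we have $T_1^*x=f_1$, while $T_k^*T_jT_i^*x$ equals $f_ke_jf_i$ plus shorter words. This proves the claim.

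Choose a unit vector $y$ that is orthogonal to all the vectors $T_k^*T_jT_i^*x$, but not to $T_1^*x$. Let $P_1,Q_1$ project onto $x,y$ respectively. Let $P_2$ project onto the span of the vectors $T_iy$, and $Q_2$ onto the span of the vectors $T_i^*x$. Then $P_1T_1Q_1\ne0$, whereas for all $i$
\[ P_1T_i(\Id-Q_2)=(\Id-P_2)T_iQ_1=P_2T_iQ_2=0 . \]
In a local model, the tests $P_1$ and $\bar Q_1$ would both succeed with positive probability. This would force $\bar Q_2$ and $P_2$ to succeed together, which has probability zero. Hence $s_0>(d/15)^{1/3}$ for Bell locality, and so also for unsteerability.
\end{proof}

Theorem \ref{thm:main} also covers the sublevel sets of any convex Borel entanglement measure, as long as their thresholds are finite and large. No continuity of the measure is needed.

On $\C^{d_1}\otimes\dots\otimes\C^{d_k}$, the function $\tr(N\gamma^*N\gamma)$ is $2\sqrt k$-Lipschitz on the product of the local unitary groups. The proof of Theorem \ref{thm:main} therefore applies unchanged, with $d$ replaced by $\min_id_i/k$.

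More generally, suppose that every nonzero $\Gamma$-invariant space of traceless Hermitian matrices has dimension at least $D$. If $N$ is traceless with $\|N\|=1$, then the second moment operator of $\gamma^*N\gamma$ has trace $1$ and commutes with $\Gamma$. Its eigenvalues are thus at most $1/D$, and Chebyshev's inequality gives $\ent(\Gamma)\ge\log(D/4)$. For the Clifford group one may take $D=n^2-1$.

\section{Further remarks and open points}\label{sec:misc}

\subsection{Small environments}

Theorem \ref{thm:group} gives no information for bounded $s$. In that range a first moment argument is enough. It supplies the second bound in Theorem \ref{thm:main}(i).

\begin{proposition}\label{prop:small}
Let $K$ be a convex Borel set, invariant under a group that acts irreducibly on $\C^n$. If $u\ge2s$, then
\[ \mu_s(K)\big(1-\mu_u(K)\big)\le C(s^2/u)^{1/4}. \]
\end{proposition}

\begin{proof}
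Take $H$ and $B$ as in Lemma \ref{lem:witness}, and let $A=\{W_s\in\hK\}$. The variable $X=h_1+\dots+h_s$ is nonnegative on $A\cap B$. By \eqref{eq:var} and log-concavity, its density is at most $C/\sqrt s$. Hence
\begin{equation}\label{eq:small}
c\sqrt s\,\P(A\cap B)^2\le\E[X\one_{A\cap B}]=s\E[h_1\one_B\one_A].
\end{equation}
Write $\one_A=\phi(g_1)+\psi$, where $\phi(g_1)=\P(A\mid g_1)$. In $\E[h_1\one_B\psi]$ we may replace $\psi$ by its average over $\lfloor u/s\rfloor$ disjoint choices of the columns other than $g_1$. These copies of $\psi$ are orthogonal, so this term is at most $C\sqrt{s/u}$.

The projection of $\phi$ onto the forms $Q_N$ is given by $N=s^{-1}\E[\one_A(W_s-s\Id)]$. This matrix is scalar by irreducibility. It is traceless because $A$ is independent of $\tr W_s$. Thus $\chi=\phi-\P(A)$ is orthogonal to the constants and to all Hermitian forms. Since $\E[h_1\one_B]=0$, invariance and Lemma \ref{lem:projection} give
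\[ \E[h_1\one_B\phi(g_1)]=\frac{\E\big[\one_B\tr\big(H\,\cT(\chi(G\,\cdot))\big)\big]}{u(u+1)}\le\sqrt{6/u}. \]
Now \eqref{eq:small} yields $\P(A\cap B)\le C(s^2/u)^{1/4}$. Finally, averaging $\one_A$ over disjoint blocks of $s$ columns shows that $|\P(A\cap B)-\P(A)\P(B)|\le C\sqrt{s/u}$.
\end{proof}

\subsection{The probability estimates}

The term $d$ in Theorem \ref{thm:main} has the correct order. To see this, let $K$ consist of the states whose first marginal is within $\delta$ of $\Id/d$ in operator norm, and let $\delta\to0$ with $d$ fixed. After centering and rescaling, the marginal converges to a traceless GUE matrix, whose median norm is at most $C\sqrt d$. A single diagonal entry exceeds twice this value with probability at least $e^{-C'd}$. So $1-\mu_{2s_0}(K)\ge e^{-C'd}$ for small $\delta$.

We have not tried to optimize the powers of $\e$ and $s$, and we do not know the optimal width of the window. For separability itself, the estimates of \cite{ASY} are stronger than ours, and they also locate the threshold up to logarithmic factors.

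\subsection{Monotonicity in the environment}

It is asked in \cite[Section 7.5]{ASY} whether the probability of entanglement always decreases with $s$. Proposition \ref{prop:monotone} proves this up to a factor $e$, in every dimension and for the complement of every convex Borel set. In this generality the factor cannot be improved. Indeed, for $K=\{\rho:\rho_{11}\le\lambda/n\}$ with $\lambda<1$, we have $1-\mu_1(K)=(1-\lambda/n)^{n-1}$, whereas $1-\mu_u(K)\to1$ as $u\to\infty$. We do not settle the exact question for separability.

\appendix

\section{Hypercontractivity for invariant functions}\label{app:hyper}

Resampling some of the columns of $G_k$ is not a hypercontractive operation on general functions. On invariant functions it is hypercontractive in both directions, up to very small errors. Proposition \ref{prop:reverse} is a counterpart of Borell's reverse inequality \cite{Borell}.

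An invariant $F\in L^2$ is unchanged when $G_k$ is multiplied by a phase. Its complex Wiener--It\^o expansion therefore has the form $F=\sum_{\ell\ge0}F_\ell$, where $F_\ell$ has bidegree $(\ell,\ell)$ and lies in the chaos of order $2\ell$. Conditioning on $G_t$ preserves bidegrees.

\begin{lemma}\label{lem:schur}
If $F$ is an invariant function of $G_k$ and $1\le t\le k$, then
\[ \big\|\E[F_\ell\mid G_t]\big\|_2^2\le\|F_\ell\|_2^2\ \prod_{i=0}^{\ell-1}\frac{t+i}{k+i}. \]
\end{lemma}

\begin{proof}
Represent $F_\ell$ isometrically by its kernel, an operator $X$ on $(\C^n\otimes\C^k)^{\otimes\ell}$. Invariance means that $X$ commutes with all the operators $(\Id\otimes U)^{\otimes\ell}$. Conditioning replaces $X$ by $\Pi X\Pi$, where $\Pi=(\Id\otimes P_t)^{\otimes\ell}$ and $P_t$ is the coordinate projection of rank $t$. We have $\|\Pi X\Pi\|^2\le\tr(X^*X\Pi)$, and in this trace $\Pi$ may be replaced by its average over $\mathcal U(k)$.

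By Schur--Weyl duality and the dimension formula \cite[Lecture 6]{FH}, this average acts on the component indexed by a Young diagram $\lambda$ as the scalar
\[ \frac{\dim\mathbb S_\lambda\C^t}{\dim\mathbb S_\lambda\C^k}=\prod_{(a,b)\in\lambda}\frac{t+b-a}{k+b-a}. \]
This vanishes if $\lambda$ has more than $t$ rows. Otherwise all the factors are positive and increase with $b-a$. If the boxes are numbered $0,\dots,\ell-1$ row by row, then box $i$ has $b-a\le i$.
\end{proof}

\begin{proposition}\label{prop:forward}
Let $(F_y)$ be a countable family of nonnegative invariant functions of $G_k$ with $\sum_yF_y\le1$. If $1\le t<k$ and $m=k-t$, then
\[ \sum_y\big\|\E[F_y\mid G_t]\big\|_2^2\le\Big(\sum_y(\E F_y)^2\Big)^{m/(10k)}+e^{-m/2}. \]
\end{proposition}

\begin{proof}
Put $\varrho=e^{-m/(4k)}$. The product in Lemma \ref{lem:schur} is at most $e^{-m\ell/(k+\ell)}\le\varrho^{2\ell}+e^{-m/2}$. By \eqref{eq:nelson}, every invariant $F$ therefore satisfies
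\[ \big\|\E[F\mid G_t]\big\|_2^2\le\|F\|_{1+\varrho}^2+e^{-m/2}\|F\|_2^2 . \]
Moreover $\|F\|_{1+\varrho}\le\|F\|_1^\theta\|F\|_2^{1-\theta}$, where $\theta=(1-\varrho)/(1+\varrho)\ge m/(10k)$. Sum over $y$, using H\"older's inequality and $\sum_y\|F_y\|_2^2\le1$.
\end{proof}

The following tail estimate will be used twice.

\begin{lemma}\label{lem:tail}
Let $k\ge C$ and let $X=\sum_{\ell\ge1}X_\ell$, where $X_\ell$ is a Hilbert space valued chaos of order $2\ell$. Suppose that $\|X_\ell\|_2\le k^{-\ell/5}$ for $\ell\le\sqrt k$, and that the sum of the other terms has $L^2$ norm at most $e^{-\sqrt k}$. Then $\P(|X|>k^{-1/20})\le\exp(-k^{1/10})$.
\end{lemma}

\begin{proof}
Let $q=k^{1/10}$. By \eqref{eq:chaos}, the sum over $\ell\le\sqrt k$ has $L^q$ norm at most $2k^{-1/10}$. Markov's inequality, applied to the two parts of $X$, bounds the probability by $(4k^{-1/20})^q+4k^{1/10}e^{-2\sqrt k}$.
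\end{proof}

\begin{lemma}\label{lem:column}
Let $k\ge C$, and let $F$ be an invariant function of $G_k$ with values in $[0,1]$ and mean $M$. Suppose that $Y=\log(e/M)$ is at most $k^{1/25}$. Then $X=M^{-1}\E[F\mid g_1]-1$ satisfies
\[ \E X^2\le6Y/k,\qquad\P(|X|>1/2)\le\exp(-k^{1/10}). \]
\end{lemma}

\begin{proof}
By \eqref{eq:chaos} with $p=1+1/Y$, we have $\|F_\ell\|_2\le Y^\ell M^{1/p}\le eY^\ell M$. Lemma \ref{lem:schur} with $t=1$ then gives
\[ \|X_\ell\|_2\le e\big(Y\sqrt{\ell/k}\big)^\ell, \]
which is at most $k^{-\ell/5}$ for $1\le\ell\le\sqrt k$. The product in Lemma \ref{lem:schur} decreases with $\ell$. So the sum of the remaining terms has norm at most $M^{-1}k^{-\lfloor\sqrt k\rfloor/4}\le e^{-\sqrt k}$. Lemma \ref{lem:tail} gives the tail bound. The same estimates give $\|X_2\|_2^2\le1/k$ and $\sum_{\ell\ge3}\|X_\ell\|_2^2\le1/k$.

It remains to bound $\sigma=\|X_1\|_2$, which we may assume to be positive. The function $X_1$ is a centered Hermitian form. Put $S=(\sigma\sqrt k)^{-1}\sum_{i\le k}X_1(g_i)$. By symmetry of the columns, $\E[FS]/M=\sigma\sqrt k$. Apply Jensen's inequality for the probability density $F/M$, and then \eqref{eq:mgf}:
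\[ \sqrt Y\,\sigma\sqrt k\le\log\big(M^{-1}\E e^{\sqrt YS}\big)\le2Y . \]
Hence $\sigma^2\le4Y/k$.
\end{proof}

\begin{proposition}\label{prop:reverse}
There is an absolute constant $C_0$ with the following property. Let $0<\e\le1/2$, $0<\alpha\le1/e$, $k\ge(\e^{-1}\log(1/\alpha))^{C_0}$ and $t\le(1-\e/4)k$. Let $F$ be an invariant function of $G_k$ with values in $[0,1]$, and let $A$ be an event determined by $G_t$. If $\E F\ge\alpha$ and $\P(A)\ge\alpha$, then
\[ \E[F\one_A]\ge\alpha^{\e^{-C_0}}. \]
\end{proposition}

\begin{proof}
Let $\theta=(\e/4)^{49}$ and $\kappa=\alpha^{5/\theta}$. Put $M_j=\E[\max(F,\kappa)\mid G_j]$ and $Y_j=\log(e/M_j)$. Fix $j<t$ and condition on $G_j$. If $C_0$ is large, Lemma \ref{lem:column} applies to the remaining $m=k-j$ columns, with $X=M_{j+1}/M_j-1$.

For $\theta\le\vartheta\le1$ and $x\ge-1/2$, Taylor's formula gives $(1+x)^{-\vartheta}\le1-\vartheta x+8\vartheta x^2$. The right-hand side is positive for all $x$, and $1+X\ge\kappa$. Therefore
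\[ \E\big[(1+X)^{-\vartheta}\mid G_j\big]\le1+\frac{48\vartheta Y_j}{m}+\kappa^{-1}e^{-m^{1/10}}\le1+\frac{49\vartheta Y_j}{m}. \]
It follows that $\E[e^{\vartheta Y_{j+1}}\mid G_j]\le e^{\vartheta(1+49/m)Y_j}$. Iterate this backwards from $j=t-1$, starting with $\vartheta=\theta$. The exponent never exceeds $\theta(k/(k-t))^{49}\le1$, so
\[ \E e^{\theta Y_t}\le e^{Y_0}\le e/\alpha . \]
By Markov's inequality, $\P(M_t\le2\kappa)\le(e/\alpha)\kappa^\theta=e\alpha^4\le\alpha/2$. On the rest of $A$ we have $\E[F\mid G_t]\ge M_t-\kappa\ge\kappa$. Thus $\E[F\one_A]\ge\kappa\alpha/2$.
\end{proof}

\section{Quadratic forms on the environment}\label{app:forms}

In this appendix $G=G_v$. For a real function $\psi$ on the unit sphere of $\C^v$, define
\[ \cT\psi=v(v+1)\Big(\int\psi(a)\,aa^*\,da\Big)^0 . \]
For Hermitian $A$ we have $\int\langle a,Aa\rangle\,aa^*da=(A+(\tr A)\Id)/(v(v+1))$. So $\cT$ annihilates the constants and maps the form $\langle a,Aa\rangle$ to $A^0$. The same identity and the Cauchy--Schwarz inequality give $\|\cT\psi\|\le\sqrt{v(v+1)}\,\|\psi\|_2$.

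\begin{lemma}\label{lem:projection}
Let $\chi:\C^n\to\mathbf R$ be orthogonal, in Gaussian $L^2$, to the constants and to all Hermitian forms. Then $\E\|\cT(\chi(G\,\cdot))\|^2\le6v\|\chi\|_2^2$. If $v\ge C$, then also
\[ \P\big(\|\cT(\chi(G\,\cdot))\|>v^{19/20}\|\chi\|_2\big)\le\exp(-v^{1/10}). \]
\end{lemma}

\begin{proof}
Averaging $\chi$ over phases does not change $\cT(\chi(G\,\cdot))$. So only the components $\chi_\ell$ of bidegree $(\ell,\ell)$ with $\ell\ge2$ contribute. For unit vectors $a,b$, the variable $\chi_\ell(Ga)$ lies in the chaos of order $2\ell$, and Mehler's formula gives $\E\chi_\ell(Ga)\chi_\ell(Gb)=|\langle a,b\rangle|^{2\ell}\|\chi_\ell\|_2^2$. Hence $\E\|\cT(\chi_\ell(G\,\cdot))\|^2\le v^2\beta_\ell\|\chi_\ell\|_2^2$, where
\[ \beta_\ell=(v+1)^2\iint|\langle a,b\rangle|^{2\ell+2}\,da\,db=\frac{(v+1)^2(\ell+1)!}{v(v+1)\cdots(v+\ell)}. \]
We have $\beta_2\le6/v$ and $\beta_{\ell+1}/\beta_\ell=(\ell+2)/(v+\ell+1)\le1$. This proves the first assertion. For large $v$ it also gives $\beta_\ell\le v^{-2\ell/5}$ when $2\le\ell\le\sqrt v$, and $\beta_\ell\le e^{-2\sqrt v}$ beyond that range. Now apply Lemma \ref{lem:tail}.
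\end{proof}

\begin{lemma}\label{lem:norm}
Let $v\ge C$ and let $N$ be a fixed Hermitian matrix on $\C^n$. With probability at least $1-\exp(-v^{1/10})$,
\[ 0.9\,v\|N\|\le\|(G^*NG)^0\|\le1.1\,v\|N\| . \]
\end{lemma}

\begin{proof}
We may assume that $\|N\|=1$. Let $Y=G^*NG-(\tr N)\Id$. Its entries satisfy $\E|Y_{ij}|^2=1$ and, by \eqref{eq:chaos}, $\E|Y_{ij}|^4\le C$. Entries with disjoint sets of indices are independent. So $\|Y\|^2$ has mean $v^2$ and variance at most $Cv^3$. Moreover, $(\tr Y)^2/v$ has bounded $L^2$ norm. Thus $X=v^{-2}\|Y^0\|^2-1$ is a polynomial of degree $4$ with $\|X\|_2\le C/\sqrt v$. By \eqref{eq:chaos}, $\|X\|_q\le Cq^2/\sqrt v$. Markov's inequality with $q=v^{1/10}$ finishes the proof.
\end{proof}

\end{document}
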